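# Which convex constraints allow acceleration? Deterministic rates for Lipschitz monotone equations, up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Derivative-free projection methods solve a Lipschitz monotone equation on a convex set to residual $\varepsilon$ with $O(\varepsilon^{-2})$ evaluations, whereas $O(\varepsilon^{-1})$ evaluations suffice without the constraint. For every closed convex set, we determine which rates between these two are attainable by deterministic methods, up to logarithmic factors. The mapping is assumed to be monotone and Lipschitz on the whole space, may be evaluated anywhere, and has a zero in a known bounded convex part of the feasible set. The answer is given by one geometric function: the largest sequential fat-shattering dimension $\Lambda(\alpha)$, at scale $\alpha$, of a cap of height $\alpha$. For $1\le p\le2$, the rate $\tilde O(\varepsilon^{-p})$ is attainable if and only if $\Lambda(\alpha)=\tilde O(\alpha^{-p})$, with losses independent of the dimension. For example, polytopes with polynomially many vertices admit the accelerated rate. In $\ell_2$, the unit $\ell_p$ ball has optimal exponent $p$ for $1\le p<2$, and exponent $1$ for $p=2$. Only evaluations are counted, not arithmetic operations.

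**Keywords:** monotone equations; convex constraints; projection method; oracle complexity; sequential fat-shattering dimension

**Mathematics Subject Classification:** 47H05, 65K05, 90C56, 90C60

## 1. Introduction

We consider the problem

$$E(x)=0,\qquad x\in P,\tag{1.1}$$

where $P$ is a closed convex subset of a real Hilbert space $\mathcal H$, and $E:\mathcal H\to\mathcal H$ is monotone and Lipschitz continuous. The main case is $\mathcal H=\mathbb R^n$ with $n$ large, and only values of $E$ are available.

Most methods for (1.1) descend from the hyperplane projection technique of Solodov and Svaiter [2]. Its standard analysis decreases the squared distance to a solution by a multiple of $\|E(x_k)\|^2$ per iteration. This gives $O(\varepsilon^{-2})$ evaluations on every $P$, and much work aims to do better. Jin et al. [3] add Anderson acceleration. Abdullahi et al. [1], whose paper is our starting point, combine two step lengths, a Picard–Mann correction and a scalar approximation of the Broyden update. Both papers prove convergence and report numerical gains, but neither improves the worst-case exponent.

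Without constraints, the question is settled. Anchoring gives the exponent $1$, as shown by Diakonikolas [4] and Yoon and Ryu [5], and this exponent is optimal [5–7]. Anchoring also applies to variational inequalities [4], but these differ from (1.1). For $E(x)=(-x_2,x_1)$ and $P=\{x_2\ge0\}$, every point $(t,0)$ with $t\ge0$ solves the variational inequality, while only the origin solves (1.1).

The shape of the feasible set is known to matter in neighbouring problems. Loginov et al. [8] obtain an improved rate, with optimal deterministic exponent, for variational inequalities on the $\ell_1$ ball. Fat-shattering dimensions have been linked to nonsmooth convex minimization by Sridharan [9] and, more recently, in [10]. To our knowledge, no criterion has been given for (1.1) that says which sets allow acceleration, or by how much.

This paper gives such a criterion. Let $E$ be $1$-Lipschitz, and let a solution lie in a known convex set of diameter $D$. Write $N(\varepsilon)$ for the optimal deterministic number of evaluations and $\Lambda$ for the cap dimension defined in Section 2.1. With $h_k=2^{-k}D$ and $0<\varepsilon\le D/129$, we prove

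$$\left\lfloor\frac{\Lambda(129\varepsilon)}{6\log(D/\varepsilon)}\right\rfloor\le N(\varepsilon)\le c\,\log^3\frac{2D}{\varepsilon}\sum_{k\ge0:\ h_k>\varepsilon/4}\frac{h_k}{\varepsilon}\bigl(2+\Lambda(h_k)\bigr).\tag{1.2}$$

Throughout, logarithms are binary, $c$ denotes absolute constants, and a tilde hides powers of the logarithm of the relative accuracy. The contributions are as follows.

- A single method, combining short and long steps, attains the upper bound in (1.2) on every closed convex set.
- The lower bound holds on every such set, for all deterministic methods, and already for cocoercive mappings.
- Together, the bounds characterize all rates $\varepsilon^{-p}$ with $1\le p\le2$, up to logarithmic factors. For a bounded convex body in an infinite-dimensional Hilbert space, they give the optimal exponent exactly.
- The criterion is evaluated for polytopes, the orthant and $\ell_p$ balls. Flat faces turn out not to prevent acceleration by themselves.

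Section 2 introduces the cap dimension and the algorithm. Section 3 proves the upper bound. Section 4 proves the lower bound and the characterization. Section 5 treats examples, and Section 6 concludes.

## 2. Motivation and algorithm description

Fix a bounded closed convex set $X\subseteq P$ of diameter $D>0$. Typical choices are $X=P$ and the intersection of $P$ with a ball around the starting point.

**Assumption 2.1.**

- (R1) $E$ has a zero $x^*\in X$.
- (R2) $\|E(x)-E(y)\|\le\|x-y\|$ for all $x,y\in\mathcal H$.
- (R3) $\langle E(x)-E(y),x-y\rangle\ge0$ for all $x,y\in\mathcal H$.

These are the assumptions of [1], with the solution localized and the Lipschitz constant normalized. For a Lipschitz constant $L$, replace $\varepsilon$ by $\varepsilon/L$.

A *method* knows $P$, $X$ and $\varepsilon$. It evaluates $E$ at points of $\mathcal H$ chosen deterministically from the earlier answers. We let $N(\varepsilon)$ be the least number of evaluations with which some method returns $\hat x\in P$ with $\|E(\hat x)\|\le\varepsilon$, for every $E$ satisfying Assumption 2.1.

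Let $\Pi$ be the projection onto $P$, and put $\sigma(\nu)=\sup_{x\in P}\langle\nu,x\rangle$. The mapping

$$F(w)=E(w)+w-\Pi w$$

is monotone and $2$-Lipschitz, and $F(x^*)=0$. For $w\notin P$, set $\rho=\|w-\Pi w\|$ and $\nu=(w-\Pi w)/\rho$. Then $\sigma(\nu)=\langle\nu,\Pi w\rangle$, and (R3) gives

$$\langle F(w),w-x^*\rangle\ge\rho\bigl(\rho+\sigma(\nu)-\langle\nu,x^*\rangle\bigr).\tag{2.1}$$

An infeasible point therefore yields a deep cut, unless $x^*$ is close to a supporting hyperplane of $P$. This suggests that the difficulty of (1.1) is concentrated in thin caps.

### 2.1. The cap dimension

For a unit vector $\nu$, the *cap of height $h$* is

$$C(\nu,h)=\{x\in X:\langle\nu,x\rangle\ge\sigma(\nu)-h\}.$$

It may be empty. A *test* is an affine function $f(y)=\langle g,y\rangle-b$ with $\|g\|\le1$.

**Definition 2.2.** An *$\alpha$-tree* in $V\subseteq X$ is a complete binary tree with a test at each internal node and a point of $V$ at each leaf, subject to the following condition. At a node with test $f$, all leaves of the left subtree satisfy $f\le0$, and all leaves of the right subtree satisfy $f\ge\alpha$. Let $d_\alpha(V)$ be the largest depth of such a tree, with $d_\alpha(\emptyset)=-1$. The *cap dimension* is

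$$\Lambda(\alpha)=\max\Bigl\{0,\ \max_{\|\nu\|=1}d_\alpha\bigl(C(\nu,\alpha)\bigr)\Bigr\}.$$

The number $d_\alpha$ is the sequential fat-shattering dimension of Rakhlin et al. [11], a scale-sensitive form of Littlestone's dimension [12].

**Lemma 2.3.** *Let $V\subseteq X$ be nonempty.*

*(a) $d_\alpha(V)\le2\operatorname{diam}(V)^2/\alpha^2$.*

*(b) For every test $f$, at least one of $V\cap\{f\le0\}$ and $V\cap\{f\ge\alpha\}$ has a smaller value of $d_\alpha$ than $V$.*

*Proof.* (a) Let $Y,Y'$ be independent uniform leaves of an $\alpha$-tree of depth $d$. At each node, the means over the two subtrees are at least $\alpha$ apart. The conditional means of $Y$ thus form a martingale with $d$ increments of norm at least $\alpha/2$. Hence

$$d\alpha^2/4\le\mathbb E\|Y-\mathbb EY\|^2=\tfrac12\mathbb E\|Y-Y'\|^2\le\tfrac12\operatorname{diam}(V)^2.$$

(b) Otherwise, two trees of depth $d_\alpha(V)$ could be joined under a root with test $f$. ∎

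### 2.2. The algorithm

The trial points come from a game that does not involve $E$. The *elimination game* $(Q,h,T)$, where $Q\subseteq X$, has $T$ rounds. In round $t$, the player chooses $x_t\in X$, and the opponent answers with a test satisfying $f_t(x_t)\ge3h$. The player wins if no $y\in Q$ satisfies $f_t(y)\le0$ for all $t$.

For $0<\varepsilon\le D$, define

$$J=\lceil\log(2D/\varepsilon)\rceil,\qquad B=3J+8,\qquad T_j=B\sum_{i=0}^j2^i\bigl(2+\Lambda(h_{j-i})\bigr).\tag{2.2}$$

Note that $\varepsilon/4<h_J\le\varepsilon/2$.

---

**Algorithm 1: One long step made of short steps.**

**Input.** $x\in X$ and $h\ge\varepsilon/4$. Put $\lambda=128h/\varepsilon$, $\tau=1/(6\lambda)$ and $G(w)=\lambda F(w)+w-x$.

1. Set $w=x$.
2. While $\|G(w)\|>h$, set $z=w-\tau G(w)$ and replace $w$ by $w-\tau G(z)$.
3. Return $w$ and $g=\lambda F(w)$.

---

**Algorithm 2: Cap refinement method.**

**Input.** $P$, $X$ and $\varepsilon$. Set $Q_0=X$ and $j=0$.

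**Step A.** Put $h=h_j$. Play the game $(Q_j,h,T_j)$ with a winning strategy, performing Steps B–D in each round.

**Step B.** Take the point $x$ prescribed by the strategy, and compute $(w,g)$ by Algorithm 1.

**Step C.** If $\|g\|\ge4h$, answer with $f(y)=\langle g,y-w\rangle/\|g\|$.

**Step D.** If $\|g\|<4h$, put $\rho=\|w-\Pi w\|$. If $\rho\le\varepsilon/4$, stop and return $\Pi w$. Otherwise record the cap $C\bigl((w-\Pi w)/\rho,\,h/2\bigr)$ and answer with

$$f(y)=\frac{\langle g,y-w\rangle}{4h}+4h.$$

**Step E.** After $T_j$ rounds, let $Q_{j+1}$ be the union of the caps recorded in this stage. Increase $j$ by one and go to Step A.

---

**Remark 2.4.** Algorithm 1 is the extragradient method [13] applied to a proximal subproblem. Step C is the separating hyperplane of the hybrid projection–proximal method [14]. The cut in Step D is deliberately too deep and may remove $x^*$. When it does, (2.1) places $x^*$ in a cap of half the current height.

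## 3. Analysis of convergence

Assumption 2.1 holds throughout this section, and $x^*$ is fixed.

**Lemma 3.1.** *Algorithm 1 uses at most $c(h/\varepsilon)\log(2D/\varepsilon)$ evaluations.*

*Proof.* Since $\lambda\ge1$, the mapping $G$ is $1$-strongly monotone and $3\lambda$-Lipschitz. Let $\bar w$ be its zero. Monotonicity of $F$ gives $\langle x-\bar w,\bar w-x^*\rangle\ge0$, so $\|x-\bar w\|\le\|x-x^*\|\le D$.

For $w^+=w-\tau G(z)$, we have $\|w^+-z\|\le\frac12\|w-z\|$. Therefore

$$\begin{aligned}\|w^+-\bar w\|^2&=\|w-\bar w\|^2-2\tau\langle G(z),z-\bar w\rangle-\|w-z\|^2+\|w^+-z\|^2\\&\le\|w-\bar w\|^2-2\tau\|z-\bar w\|^2-\tfrac34\|w-z\|^2\\&\le(1-\tau/2)\|w-\bar w\|^2.\end{aligned}$$

After $k$ steps, $\|G(w)\|\le3\lambda D\exp(-k/(24\lambda))$. This is at most $h$ once $k\ge24\lambda\ln(384D/\varepsilon)$. ∎

The next lemma combines the expert construction of Ben-David et al. [15] with sequential symmetrization [11]. As we recall it, [10] bounds a closely related game by the same dimension, and we claim no novelty for that idea. We need a version for unions, which may be nonconvex.

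**Lemma 3.2.** *Let $h=2^{-j}D$, and let $Q$ be a union of $m$ nonempty sets $V_1,\dots,V_m\subseteq X$. Suppose that $d_{2^ih}(V_k)\le a_i$ for all $k$ and $0\le i\le j$. The player has a winning strategy in the game $(Q,h,T)$ whenever*

$$T>\sum_{i=0}^j2^i\bigl(\log m+a_i\log(2T+1)\bigr).\tag{3.1}$$

*Proof.* Call a sequence of at most $T$ tests *bad* if the player cannot force a win after it. Suppose that the empty sequence is bad.

*Step 1: A random opponent.* Consider a bad sequence of length less than $T$. For each $x\in X$, some test with $f(x)\ge3h$ extends it to a bad sequence. The corresponding weakly open sets $\{f>2h\}$ cover the weakly compact set $X$, so finitely many of them do. By the minimax theorem, some probability distribution $\pi$ on these finitely many tests satisfies

$$\mathbb E_{f\sim\pi}f(y)\ge2h\qquad\text{for all }y\in X.\tag{3.2}$$

Each of these tests is nonpositive somewhere on $Q$, since the extended sequence is bad. Hence each is at most $D$ on $X$.

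In round $t$, let $\pi_t$ be the distribution attached to $(f_1,\dots,f_{t-1})$. Draw $f_t^0,f_t^1$ independently from $\pi_t$, and then draw a fair bit $s_t$. Put $f_t=f_t^{s_t}$ and $f_t'=f_t^{1-s_t}$.

The final sequence $(f_1,\dots,f_T)$ is bad. We can therefore choose $Y\in Q$, depending only on this sequence, with $f_t(Y)\le0$ for all $t$. Conditionally on the sequence, $f_t'$ has law $\pi_t$. Thus (3.2) gives $\mathbb E\sum_tf_t'(Y)\ge2hT$.

Let $M_i=\#\{t:f_t'(Y)\ge2^ih\}$. Every real $r\le D$ satisfies

$$r\le h+\sum_{i=0}^j2^ih\,\mathbf 1[r\ge2^ih].$$

It follows that

$$T\le\sum_{i=0}^j2^i\,\mathbb EM_i.\tag{3.3}$$

*Step 2: Experts.* Fix $i$, put $\alpha=2^ih$, and read the $2T$ tests in the order $f_1^0,f_1^1,f_2^0,\dots$. An *expert* is a pair $(k,I)$, where $1\le k\le m$, $I\subseteq\{1,\dots,2T\}$ and $|I|\le a_i$. There are at most $m(2T+1)^{a_i}$ experts.

The expert maintains a set $V$, initially $V_k$. Its tentative label for a test $f$ is $1$ if $d_\alpha(V\cap\{f\ge\alpha\})=d_\alpha(V)$, and $0$ otherwise. At positions outside $I$, it outputs this label. At positions in $I$, it outputs the opposite label. It then intersects $V$ with $\{f\ge\alpha\}$ if the output is $1$, and with $\{f\le0\}$ if the output is $0$.

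For every outcome, some expert is *correct*, in the sense that it outputs $1$ whenever $f(Y)\ge\alpha$ and $0$ whenever $f(Y)\le0$. To see this, choose $k$ with $Y\in V_k$, and successively put into $I$ the positions where the tentative label violates this rule. Then $Y$ stays in $V$. Each correction lowers $d_\alpha(V)$, either by the definition of the label or by Lemma 2.3(b). So there are at most $a_i$ corrections.

*Step 3: Experts cannot predict the bits.* For a fixed expert, define $\zeta_t=0$ if $f_t$ is labelled $1$. Define $\zeta_t=2$ if $f_t$ is labelled $0$ and $f_t'$ is labelled $1$, and $\zeta_t=1$ if both labels are $0$.

The labels of $f_t^0,f_t^1$ are determined before $s_t$ is drawn. Hence $\zeta_t$ has conditional mean at most $1$, and $\mathbb E\prod_t\zeta_t\le1$. For a correct expert, $\prod_t\zeta_t\ge2^{M_i}$. Summing over the experts gives

$$\mathbb E\,2^{M_i}\le m(2T+1)^{a_i}.$$

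By Jensen's inequality, $\mathbb EM_i\le\log m+a_i\log(2T+1)$. Now (3.3) contradicts (3.1). ∎

**Lemma 3.3.** *Every answer $f$ in Algorithm 2 is a test with $f(x)\ge3h$. If $f(x^*)>0$, then $f$ comes from Step D, the cap recorded in that round contains $x^*$, and $h>\varepsilon/2$.*

*Proof.* In both steps, the gradient of $f$ has norm at most $1$. The stopping rule of Algorithm 1 gives $\|g-(x-w)\|\le h$. Hence

$$\langle g,x-w\rangle\ge\|g\|^2-h\|g\|\ge-h^2/4.$$

In Step C, this yields $f(x)\ge\|g\|-h\ge3h$. Also $f(x^*)\le0$, by monotonicity of $F$.

In Step D, it yields $f(x)\ge4h-h/16\ge3h$. Suppose that $f(x^*)>0$. Then $\lambda\langle F(w),w-x^*\rangle<16h^2$. Using (2.1) and $\rho>\varepsilon/4$, we obtain

$$\rho+\bigl(\sigma(\nu)-\langle\nu,x^*\rangle\bigr)<\frac{16h^2}{\lambda\rho}<\frac h2.$$

Both terms on the left are nonnegative. Therefore $x^*\in C(\nu,h/2)$ and $h>2\rho>\varepsilon/2$. ∎

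**Theorem 3.4.** *Let Assumption 2.1 hold, and let $0<\varepsilon\le D$. Algorithm 2 is well defined and returns a point of $P$ with residual at most $\varepsilon$. Its number of evaluations, and hence $N(\varepsilon)$, is at most*

$$c\,\log^3\frac{2D}{\varepsilon}\ \sum_{k=0}^J\frac{h_k}{\varepsilon}\bigl(2+\Lambda(h_k)\bigr).\tag{3.4}$$

*Proof.* Lemma 2.3(a) gives $\Lambda(h_k)\le2\cdot4^k$. Thus $T_j\le8B4^j$, and $\log(2T_j+1)<B$ for $j\le J$.

We show by induction that every stage $j$ that is reached satisfies $j\le J$ and $x^*\in Q_j$, and that its game has a winning strategy.

For $j=0$, Lemma 3.2 applies with $m=1$ and $a_0=2$, since $T_0\ge2B$. For $1\le j\le J$, the set $Q_j$ is a union of $m\le T_{j-1}<2^B$ nonempty caps of height $h_j$. Each lies in a cap of height $h_{j-i}=2^ih_j$, so we may take $a_i=\Lambda(h_{j-i})$. Condition (3.1) then follows from (2.2).

Suppose that stage $j$ is completed. The player has won and $x^*\in Q_j$, so some answer satisfies $f(x^*)>0$. Lemma 3.3 gives $x^*\in Q_{j+1}$ and $h_j>\varepsilon/2$. In particular $j<J$, which completes the induction.

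The algorithm therefore stops in Step D of some stage $j\le J$. At that moment, $\|F(w)\|<4h/\lambda=\varepsilon/32$, and

$$\|E(\Pi w)\|\le\|E(w)\|+\rho\le\|F(w)\|+2\rho<\varepsilon.$$

By Lemma 3.1 and (2.2), stage $j$ costs at most

$$cB\log\frac{2D}{\varepsilon}\ \sum_{k=0}^j\frac{h_k}{\varepsilon}\bigl(2+\Lambda(h_k)\bigr)$$

evaluations. Summation over $j\le J$ proves (3.4). ∎

## 4. Optimality

We now turn an arbitrary tree in a cap into a hard equation. Hiding directions orthogonally to the queries is the resisting-oracle technique of Nemirovsky and Yudin [16]. The chain mappings used for fixed-point problems [6,7] prescribe the coordinates of the solution exactly, so they need not have a zero in a given convex set. We use a chain of running maxima, which imposes only inequalities on the solution.

Let $\nu,v_1,\dots,v_M$ be orthonormal, with $\sigma(\nu)<\infty$, and let $\alpha>0$. Put $\kappa=1/8$ and define

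$$m_0(x)=0,\qquad m_t(x)=\max\{m_{t-1}(x),\ \alpha/4-\langle v_t,x\rangle\},$$

$$\varphi(x)=-\max\bigl\{0,\ \kappa m_M(x)+\kappa^2\bigl(\sigma(\nu)-\alpha-\langle\nu,x\rangle\bigr)\bigr\},$$

$$E_M(x)=\frac12\Bigl(\varphi(x)\nu-\sum_{t=1}^M\bigl(m_t(x)-m_{t-1}(x)\bigr)v_t\Bigr).\tag{4.1}$$

For $s\le M$, let $E_s$ be the same mapping built from $v_1,\dots,v_s$ only.

**Lemma 4.1.** *The following statements hold.*

*(a) $\langle E_M(x)-E_M(x'),x-x'\rangle\ge\|E_M(x)-E_M(x')\|^2$. Thus $E_M$ is cocoercive and satisfies (R2) and (R3).*

*(b) If $y\in C(\nu,\alpha)$ and $\langle v_t,y\rangle\ge\alpha/4$ for all $t$, then $E_M(y)=0$.*

*(c) If $x$ is orthogonal to $v_s,\dots,v_M$, then $E_M(x)=E_s(x)$.*

*(d) If $x\in P$ is orthogonal to $v_M$, then $\|E_M(x)\|\ge\alpha/128$.*

*Proof.* (a) Let $\Delta$ denote the difference between values at $x$ and $x'$. Put

$$\mu_t=m_t-m_{t-1},\qquad \eta_t=m_t-\alpha/4+\langle v_t,\cdot\rangle.$$

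These functions are nonnegative and their product vanishes, so $\Delta\mu_t\,\Delta\eta_t\le0$. Consequently,

$$-\sum_t\Delta\mu_t\langle v_t,\Delta x\rangle\ge\sum_t\Delta\mu_t\,\Delta m_t=\frac12\sum_t(\Delta\mu_t)^2+\frac12(\Delta m_M)^2.\tag{4.2}$$

Let $r=\kappa\langle\nu,\Delta x\rangle$. Then $\Delta\varphi=\theta\kappa(r-\Delta m_M)$ for some $\theta\in[0,1]$. Hence

$$\Delta\varphi\,\langle\nu,\Delta x\rangle+\tfrac12(\Delta m_M)^2\ge\theta\bigl(r^2-r\,\Delta m_M+\tfrac12(\Delta m_M)^2\bigr)\ge\tfrac12(\Delta\varphi)^2.\tag{4.3}$$

Combining (4.2) and (4.3) with orthonormality gives $\langle2\Delta E_M,\Delta x\rangle\ge\frac12\|2\Delta E_M\|^2$.

(b) All $m_t(y)$ vanish, and so does $\varphi(y)$.

(c) We have $m_s(x)\ge\alpha/4$, and therefore $m_t(x)=m_s(x)$ for $t\ge s$.

(d) Here $m_M(x)\ge\alpha/4$ and $\langle\nu,x\rangle\le\sigma(\nu)$. Thus $|\varphi(x)|\ge\kappa\alpha/4-\kappa^2\alpha=\alpha/64$. ∎

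**Theorem 4.2.** *If $0<128\varepsilon<\alpha\le D$, then*

$$N(\varepsilon)\ge\left\lfloor\frac{\Lambda(\alpha)}{6\log(3D/\alpha)}\right\rfloor.\tag{4.4}$$

*The bound remains valid when only cocoercive mappings satisfying Assumption 2.1 are admitted.*

*Proof.* Let $d=\Lambda(\alpha)$, and let $M$ be the right-hand side of (4.4). We may assume $M\ge1$. Take an $\alpha$-tree of depth $d$ in a cap $C(\nu,\alpha)$. Consider any method with $M-1$ evaluations. Denote its queries by $x_1,\dots,x_{M-1}$ and its output by $x_M$.

We construct the vectors $v_t$ while shrinking a set $\mathcal Y$ of leaves. Initially $\mathcal Y$ contains all $2^d$ leaves. When $x_t$ is announced, put

$$W_t=\operatorname{span}\{\nu,x_1,\dots,x_t,v_1,\dots,v_{t-1}\},$$

with $W_0=\{0\}$, and perform three operations.

*(i) Fix the visible coordinates.* Extend the orthonormal basis of $W_{t-1}$ to one of $W_t$. This adds at most two vectors. For each new vector $u$, cover the range of $\langle u,\cdot\rangle$ on $X$ by at most $4\sqrt d\,D/\alpha$ intervals of length $\alpha/(3\sqrt d)$. Keep only the leaves in a most populated interval.

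Since $\dim W_t\le2M\le2d$, the projections onto $W_t$ of any two remaining leaves are at most $\alpha/2$ apart.

*(ii) Find a balanced node.* Suppose that $|\mathcal Y|\ge2$. Descend from the root, always entering a child with at least as many members of $\mathcal Y$ as its sibling. The $d$ abandoned subtrees contain $|\mathcal Y|-1$ members in total. Hence, at some node, both subtrees contain at least $|\mathcal Y|/(2d)$ members.

*(iii) Choose a hidden direction.* Let $g$ be the gradient of the test at that node, and let $g^\perp$ be its component orthogonal to $W_t$. For remaining leaves $y$ on the right and $y'$ on the left, (i) gives

$$\langle g^\perp,y-y'\rangle\ge\alpha/2.$$

So $g^\perp\ne0$, and the unit vector $v=g^\perp/\|g^\perp\|$ satisfies the same inequality.

If $\langle v,y\rangle\ge\alpha/4$ for all these right leaves, set $v_t=v$ and keep only them. Otherwise all these left leaves satisfy $\langle v,y'\rangle\le-\alpha/4$; set $v_t=-v$ and keep only them. If $t<M$, answer the query with $E_t(x_t)$.

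One round divides $|\mathcal Y|$ by at most

$$\Gamma=32d^2(D/\alpha)^2\le(3D/\alpha)^6,$$

where we used Lemma 2.3(a). Since $\Gamma^M\le2^d$, at least $2d\ge2$ leaves are present at every application of (ii). At least one leaf survives to the end.

The vectors $\nu,v_1,\dots,v_M$ are orthonormal, and $x_s\perp v_t$ whenever $s\le t$. By Lemma 4.1(a) and (b), $E_M$ satisfies Assumption 2.1, with a surviving leaf as a zero. By (c), all answers are values of $E_M$. By (d), the output is either infeasible or has residual at least $\alpha/128>\varepsilon$. ∎

Theorems 3.4 and 4.2, the latter with $\alpha=129\varepsilon$, prove (1.2).

### 4.1. Convergence rate

For a nonnegative function $\psi$, write

$$\operatorname{ex}\psi=\limsup_{t\downarrow0}\frac{\log(1+\psi(t))}{\log(1/t)}.$$

**Theorem 4.3.** *Consider deterministic methods under Assumption 2.1. Let $1\le p\le2$, $A\ge1$ and $0<\varepsilon,\alpha\le D$.*

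*(a) If $\Lambda(t)\le A(D/t)^p$ for all $t\in[\varepsilon/4,D]$, then*

$$N(\varepsilon)\le cA(D/\varepsilon)^p\log^4(2D/\varepsilon).$$

*(b) If $N(\alpha/129)\le A(D/\alpha)^p$, then*

$$\Lambda(\alpha)\le12A(D/\alpha)^p\log(3D/\alpha).$$

*(c) We always have $\max\{1,\operatorname{ex}N\}=\max\{1,\operatorname{ex}\Lambda\}$.*

*(d) If $\mathcal H$ is infinite-dimensional and $X=P$ has nonempty interior, then $\operatorname{ex}N=\operatorname{ex}\Lambda\in[1,2]$.*

*Proof.* (a) Each of the $J+1$ summands in (3.4) is at most $6A(D/\varepsilon)^p$.

(b) Theorem 4.2 gives $\Lambda(\alpha)<6\log(3D/\alpha)\bigl(N(\alpha/129)+1\bigr)$.

(c) Theorem 4.2 gives $\operatorname{ex}\Lambda\le\operatorname{ex}N$. Part (a) and Lemma 2.3(a) give $\operatorname{ex}N\le\max\{1,\operatorname{ex}\Lambda\}\le2$.

(d) Take an interior point $z$, and put $r=\inf_{\|\nu\|=1}(\sigma(\nu)-\langle\nu,z\rangle)>0$. The closed ball of radius $r$ around $z$ lies in $P$. For $\alpha\le r$, choose $\nu$ with $\sigma(\nu)-\langle\nu,z\rangle\le r+\alpha/2$.

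The cap $C(\nu,\alpha)$ contains the disc orthogonal to $\nu$ with centre $z+(r-\alpha/2)\nu$ and radius $\sqrt{r\alpha/2}$. This disc contains an isometric copy of $\{0,\alpha\}^k$ for $k=\lfloor r/(2\alpha)\rfloor$. Coordinate tests turn this cube into an $\alpha$-tree, so

$$\Lambda(\alpha)\ge\lfloor r/(2\alpha)\rfloor.\tag{4.5}$$

Thus $\operatorname{ex}N\ge\operatorname{ex}\Lambda\ge1$, and (c) applies. ∎

## 5. Application description

The following estimate makes the cap dimension computable in many cases.

**Lemma 5.1.** *If $V$ is a union of $m$ sets of diameter at most $r$, then $d_\alpha(V)\le\frac32\log m+6r^2/\alpha^2$.*

*Proof.* In an $\alpha$-tree of depth $d$, a set with $d_\alpha\le k$ contains at most $\sum_{i\le k}\binom di$ leaves. This follows by induction on $d$ from Lemma 2.3(b) and Pascal's rule. Taking $k=\lfloor2r^2/\alpha^2\rfloor$, we obtain

$$2^d\le m\sum_{i\le k}\binom di\le m\,4^k(5/4)^d.$$

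The claim follows because $\log(8/5)>2/3$. ∎

**Corollary 5.2.** *For deterministic methods under Assumption 2.1, the following bounds hold as $\varepsilon/D\to0$.*

*(a) If $X$ is a polytope with $q\ge2$ vertices, then $N(\varepsilon)\le c\,(D/\varepsilon)\log q\,\log^4(2D/\varepsilon)$.*

*(b) If $P=\mathbb R^n_+$, $X=\{x\in P:\|x\|\le1\}$ and $n>\varepsilon^{-2}$, then $N(\varepsilon)=\tilde\Theta(\varepsilon^{-2})$.*

*(c) Let $P=X=B_p=\{x\in\ell_2:\sum_i|x_i|^p\le1\}$. Then $N(\varepsilon)=\tilde\Theta(\varepsilon^{-p})$ for $1\le p<2$, with constants depending on $p$. For $p=2$, $N(\varepsilon)=\tilde\Theta(\varepsilon^{-1})$.*

*Proof.* By Theorems 4.2 and 4.3(a), it suffices to estimate $\Lambda$.

(a) We use Maurey's sampling argument. Every point of $X$ is the mean of a random vertex, so it lies within $D/\sqrt k$ of an average of $k$ vertices. Apply Lemma 5.1 with $m=q^k$, $r=2D/\sqrt k$ and $k=\lceil D/\alpha\rceil$. This gives $\Lambda(\alpha)\le27(D/\alpha)\log q$.

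(b) Let $\nu=(0,\dots,0,-1)$ and $\alpha\ge\varepsilon$. The cap $C(\nu,\alpha)$ contains a coordinate cube $\{0,\alpha\}^k$ with $k=\lfloor\alpha^{-2}\rfloor\le n-1$. Thus $\Lambda(\alpha)\ge k$, and Lemma 2.3(a) gives the matching upper estimate.

(c) For $p=2$, every point of $C(\nu,\alpha)$ lies within $\sqrt{2\alpha}$ of $\nu$. Lemma 2.3(a) gives $\Lambda(\alpha)\le16/\alpha$, and (4.5) gives the reverse order.

Now let $p<2$, let $p'>2$ be its conjugate exponent, and let $\alpha\le1$. The unit vector with $n$ entries equal to $n^{-1/2}$ satisfies $\sigma(\nu)=n^{1/p'-1/2}\to0$. So $B_p$ is itself a cap of every positive height. It contains $\{0,\alpha\}^k$ for $k=\lfloor\alpha^{-p}\rfloor$, and hence $\Lambda(\alpha)\ge k$.

For the upper estimate, take an $\alpha$-tree in $B_p$. Its depth satisfies $d\le8/\alpha^2$. Define $\delta$ by $\delta^{1-2/p'}=\alpha/4$, and delete all entries of modulus at most $\delta$ from the gradient of each test. At most $\delta^{-2}$ entries remain. By Hölder's inequality, each test changes by at most $\alpha/4$ on $B_p$. After shifting the tests, we have an $(\alpha/2)$-tree.

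Along each path, renumber the coordinates in order of first appearance in the tests, and discard the other coordinates of the leaf. Paths use the same numbering on their common part. This produces an $(\alpha/2)$-tree in the $\ell_p$ ball of $\mathbb R^n$, with $n\le d\delta^{-2}$.

Round each coordinate of a point $y$ of that ball towards zero, to a multiple of $\alpha$. The result is $\alpha$ times a sum of at most $k$ signed coordinate vectors, so there are at most $(2n+1)^k$ possibilities. The squared error is at most $\sum_i\min\{y_i^2,\alpha^2\}\le\alpha^{2-p}$. Lemma 5.1 now gives

$$d\le\tfrac32\alpha^{-p}\log(2n+1)+96\alpha^{-p}=O_p\bigl(\alpha^{-p}\log(2/\alpha)\bigr).\qquad∎$$

**Remark 5.3.** All five test problems in [1] are posed on $\mathbb R^n_+$. Part (b) shows that no deterministic method improves the worst-case exponent $2$ on that set, uniformly in $n$. By part (a), the set $\{x\ge0:\sum_ix_i\le1\}$ admits the exponent $1$, up to logarithmic factors that include $\log n$. The two sets $X$ have comparable diameters and both have flat facets, so curvature does not explain the difference.

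## 6. Conclusions, limitation, and future work

Under Assumption 2.1, the cap dimension determines which rates between $\varepsilon^{-1}$ and $\varepsilon^{-2}$ deterministic methods can attain on a given convex set, up to logarithmic factors. One method attains all these rates. Cocoercivity, which is mentioned in the outlook of [1], does not improve any exponent in this range, because the hard mappings (4.1) are cocoercive.

**Limitations and outlook:** The strategy in Lemma 3.2 comes from a minimax argument. We make no claim about its arithmetic cost and report no numerical experiments. The upper bound in (1.2) is never below order $D/\varepsilon$ and sums over coarser scales. The two sides of (1.2) therefore need not match at each individual accuracy, for instance in small dimension. A pointwise characterization, an efficient implementation, and the corresponding theory for randomized methods are not established here.

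## References

1. M. Abdullahi, A. S. Halilu, M. A. Saleh, A. Z. Almaymuni, S. Y. Mousavi Siamakani, T. A. Tunde, et al., Accelerated double step-length method for solving monotone nonlinear equations with convex-constraint and application, *AIMS Math.*, **11** (2026), 10908–10935.
2. M. V. Solodov, B. F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, In: *Reformulation: nonsmooth, piecewise smooth, semismooth and smoothing methods*, Springer, 1999, 355–369.
3. J. Jin, H. Wang, K. Deng, Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations, arXiv:2403.14924, 2024.
4. J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, *Proc. COLT*, 2020.
5. T. Yoon, E. K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, *Proc. ICML*, 2021.
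6. J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, *Proc. ICML*, 2022.
7. U. Jang, E. K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947, 2026.
8. T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, et al., The complexity of convex optimization with mismatched geometry, arXiv:2609.32910, 2026.
9. K. Sridharan, *Learning from an optimization viewpoint*, Ph.D. thesis, Toyota Technological Institute at Chicago, 2012.
10. D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molinaro, The first-order oracle complexity of Lipschitz convex optimization in nondual settings, preprint, 2026. (Cited from memory; no result from it is used.)
11. A. Rakhlin, K. Sridharan, A. Tewari, Sequential complexities and uniform martingale laws of large numbers, *Probab. Theory Relat. Fields*, **161** (2015), 111–153.
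12. N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, *Mach. Learn.*, **2** (1988), 285–318.
13. G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekon. Mat. Metody*, **12** (1976), 747–756.
14. M. V. Solodov, B. F. Svaiter, A hybrid projection-proximal point algorithm, *J. Convex Anal.*, **6** (1999), 59–70.
15. S. Ben-David, D. Pál, S. Shalev-Shwartz, Agnostic online learning, *Proc. COLT*, 2009.
16. A. S. Nemirovsky, D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, 1983.
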